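\documentclass{amsart}
\usepackage{amssymb,mathtools,mdframed,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newmdtheoremenv{boxtheo}[theorem]{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sol}{sol}
\DeclareMathOperator{\cosol}{cosol}
\DeclareMathOperator{\Hom}{Hom}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathrm{i}}

\begin{document}

\title[Solutions to the matrix equation $X^*J\pm JX=0$]
{On the dimension of the solutions to the matrix equation $X^*J\pm JX=0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the formulas that express the dimensions of the two
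spaces $\{X: X^*J\pm JX=0\}$ through the Kronecker structure of the pencil
$J-\lambda J^*$. Here $J$ is any real or complex square matrix, singular or
not, and $*$ is the transpose or the conjugate transpose. The formulas are due
to De Ter\'an and Dopico and to Edelman and Jeong.

Instead of solving the equations, we find the sum and the difference of the two
dimensions. The sum is a classical count for unstructured pencils. The
difference is zero for the conjugate transpose. For the transpose it is
additive over the Kronecker blocks, and only Jordan blocks of odd size with
eigenvalue $\pm1$ contribute to it.

Kronecker's canonical form is the only result we quote. We also obtain bases of
the solution spaces for complex matrices, and spanning sets for real matrices.
\end{abstract}

\maketitle

\section{Introduction}

Let $J$ be an $n\times n$ matrix and let $*$ denote the transpose $T$ or the
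conjugate transpose $H$. The invertible matrices $G$ with $G^*JG=J$ make up the
isometry group of the form $x^*Jy$. We are interested in the dimension of this
group, which is the dimension of its Lie algebra $\{X:X^*J+JX=0\}$. As in
\cite{EJ}, we consider this space together with a companion.

\begin{definition}
The \emph{solution} and the \emph{cosolution} of $J\in\C^{n\times n}$ are
\[
\sol(J):=\{X: X^*J+JX=0\},\qquad \cosol(J):=\{X: X^*J-JX=0\},
\]
where $X\in\C^{n\times n}$. They are complex vector spaces if $*=T$ and real
vector spaces if $*=H$, and dimensions are counted accordingly.
\end{definition}

Take $*=T$ and $J=I_n$. The two spaces consist of the skew-symmetric and the
symmetric matrices. Their dimensions have sum $n^2$ and difference
$\dim\cosol(J)-\dim\sol(J)=n$, and these two numbers give
$\dim \mathrm{O}(n,\C)=(n^2-n)/2$. For a nonsingular skew-symmetric $J$ the sum
is again $n^2$ and the difference is $-n$, which gives the dimension of the
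symplectic group. We show that every $J$ can be handled in this way.

\begin{example}
Here are four $2\times2$ matrices, with $*=T$. The Kronecker blocks are defined
in Section~\ref{sec:warmup}.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|cc|cc}
J&\text{blocks of }J-\lambda J^T&\text{sum}&\text{difference}&\dim\sol&\dim\cosol\\ \hline
\begin{bsmallmatrix}1&0\\0&1\end{bsmallmatrix}&J_1^{1}\oplus J_1^{1}&4&2&1&3\\
\begin{bsmallmatrix}0&1\\-1&0\end{bsmallmatrix}&J_1^{-1}\oplus J_1^{-1}&4&-2&3&1\\
\begin{bsmallmatrix}0&-1\\1&1\end{bsmallmatrix}&J_2^{-1}&2&0&1&1\\
\begin{bsmallmatrix}1&0\\0&0\end{bsmallmatrix}&J_1^{1}\oplus L_0\oplus L_0^T&5&1&2&3
\end{array}
\]
In every row the difference is the number of odd Jordan blocks with eigenvalue
$1$ minus the number of those with eigenvalue $-1$.
\end{example}

De Ter\'an and Dopico \cite{DDH,DDT} found $\dim\sol(J)$ for complex $J$. They
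bring $J$ to the congruence canonical form of Horn and Sergeichuk \cite{HS} and
solve the equation for each block and each pair of blocks. For $*=T$,
Dmytryshyn, Futorny and Sergeichuk \cite{DFS} reached the same count
independently, by constructing miniversal deformations for each block and each
pair. De Ter\'an, Dopico, Guillery, Montealegre and Reyes \cite{DDGMR} solved
the more general equation $AX+X^*B=0$ in terms of the Kronecker form. The
structure of the group itself is studied in \cite{Dj,Sz}.

Edelman and Jeong \cite{EJ} brought in the cosolution and treated real matrices
as well. They identified $\sol(J)\times\cosol(J)$ with a simpler space and
projected a basis of that space onto the two factors. The projected matrices
are linearly dependent, and the hard part of their dimension count
\cite[Theorems 3.3, 4.3, 5.3]{EJ} is to decide which ones to discard. For
$*=T$ this takes a separate argument for each kind of block, a palindromic
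canonical form, and two appendices.

Our proof removes that step. The identification in \cite{EJ} gives the sum of
the two dimensions, so only the difference is missing, and we compute the
difference directly (Lemma~\ref{lem:diff}). One change of sign shows that all
interactions between blocks cancel from it. Another shows that the singular
blocks contribute nothing. In the end the equation has a nonzero solution to be
found for just one kind of block, and after a Cayley transform this takes a few
lines. No canonical form under congruence is needed.

The other ingredients are known, and we reprove them so that nothing is hidden.
Lemma~\ref{lem:table} is the count behind the codimension formula of Demmel and
Edelman \cite{DE}. Lemma~\ref{lem:sum} and the shortcut for $*=H$ come from
\cite[Lemma 2.17 and Section 4]{EJ}. The passage from congruence to strict
equivalence in \eqref{eq:equiv} and \eqref{eq:blocks} is the starting point of
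\cite{DDGMR}. Finally, a correction by the number of odd Jordan blocks is
familiar from centralizers of nilpotent elements in the orthogonal and
symplectic Lie algebras \cite[Section 6.1]{CM}; see also \cite{St}.

The paper is arranged as follows. Section~\ref{sec:background} contains the
whole proof and ends with the main result, Theorem~\ref{thm:main}.
Sections~\ref{sec:T} to~\ref{sec:real} regroup its terms into the three
dimension counts of \cite{EJ}. Section~\ref{sec:bases}, which the counts do not
need, writes down the solutions.

\section{Background}\label{sec:background}

\subsection{Warm up: Kronecker blocks and the maps between them}\label{sec:warmup}

We write a complex pencil $A-\lambda B$ as a pair $M=(A,B)$. It is
\emph{equivalent} to $(PAQ,PBQ)$ for invertible $P$ and $Q$. Let $N=N_p$ be the
$p\times p$ matrix with ones on the superdiagonal and zeros elsewhere. The
\emph{Kronecker blocks} are
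\[
L_s=([\,0\ \ I_s\,],[\,I_s\ \ 0\,]),\qquad L_s^T,\qquad
J_p^\alpha=(\alpha I+N,\,I),\qquad J_p^\infty=(I,N),
\]
with $s\ge0$, $p\ge1$ and $\alpha\in\C$. Here $L_s$ is $s\times(s+1)$, and the
last two kinds are the \emph{Jordan blocks}. Kronecker's theorem
\cite[Chapter XII]{Ga} says that every pencil is equivalent to a direct sum of
such blocks, unique up to order.

\begin{definition}
For pencils $M=(A,B)$ and $M'=(A',B')$, put
\[
\Hom(M,M'):=\{(X,Z): A'X=ZA,\ B'X=ZB\},
\]
and let $h(M,M')$ be its complex dimension.
\end{definition}

The number $h$ is invariant under equivalence and additive over direct sums in
each argument. Transposing the equations gives $h(M,M')=h(M'^T,M^T)$. We write
$x_+=\max(x,0)$, and $[\,\cdot\,]$ is $1$ for a true statement and $0$ for a
false one.

\begin{lemma}\label{lem:table}
For Kronecker blocks $K$ and $K'$, the value of $h(K,K')$ is
\[
\renewcommand{\arraystretch}{1.3}
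\begin{array}{l|ccc}
 &K'=L_s&K'=J_q^\beta&K'=L_s^T\\ \hline
K=L_t&(t-s+1)_+&0&0\\
K=J_p^\alpha&p&[\alpha=\beta]\min(p,q)&0\\
K=L_t^T&s+t&q&(s-t+1)_+
\end{array}
\]
\end{lemma}

\begin{proof}
Let $K'=(A,B)$, and let $x_i$ and $z_i$ be the columns of $X$ and $Z$.

\emph{$K=L_t$.} The equations are $AX=[0,z_1,\dots,z_t]$ and
$BX=[z_1,\dots,z_t,0]$. They determine $Z$, and they say that
$x_0+\lambda x_1+\dots+\lambda^tx_t$ is a null vector of $A-\lambda B$. The
polynomial null vectors of $L_s$ are the multiples of
$(1,\lambda,\dots,\lambda^s)^T$, and the other blocks have no nonzero ones.
This gives the first row.

\emph{$K=L_t^T$.} The equations are $Ax_i=z_i$ and $Bx_i=z_{i-1}$ for
$1\le i\le t$. If $K'=J_q^\beta$, then $B$ or $A$ is the identity, so $z_0$ or
$z_t$ is free and determines everything else. Thus $h=q$. If $K'=L_s$, then
$z_i$ is $x_i$ without its first entry and $z_{i-1}$ is $x_i$ without its last.
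Hence $x_i=(c_i,\dots,c_{i+s})^T$ and $z_i=(c_{i+1},\dots,c_{i+s})^T$ with free
parameters $c_1,\dots,c_{s+t}$.

\emph{Two Jordan blocks.} For finite $\alpha$ the equations are $Z=BX$ and
$(A-\alpha B)x_i=Bx_{i-1}$ for $1\le i\le p$, with $x_0=0$. If
$\beta\ne\alpha$, then $A-\alpha B$ is invertible and $X=0$. If $\beta=\alpha$,
then $N_qx_i=x_{i-1}$, so $X$ is determined by an arbitrary
$x_p\in\ker (N_q)^p$. This kernel has dimension $\min(p,q)$. For
$\alpha=\infty$, exchange the roles of $A$ and $B$.

A Jordan block is equivalent to its transpose, so the three remaining entries
follow from $h(K,K')=h(K'^T,K^T)$.
\end{proof}

\subsection{Basics: the sum of the two dimensions}

Let $M_J:=(J,J^*)$.

\begin{lemma}\label{lem:sum}
The map $(X,Z)\mapsto(X-Z^*,\,X+Z^*)$ is an isomorphism from $\Hom(M_J,M_J)$
onto $\sol(J)\times\cosol(J)$. It is complex linear if $*=T$ and real linear if
$*=H$.
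\end{lemma}

\begin{proof}
Applying $*$ to the equations $JX=ZJ$ and $J^*X=ZJ^*$ shows that
$(X,Z)\mapsto(Z^*,X^*)$ is an involution of $\Hom(M_J,M_J)$. Its eigenspace for
$\eps=\pm1$ consists of the pairs $(X,\eps X^*)$ with $JX=\eps X^*J$. Now
decompose $(X,Z)$ along the two eigenspaces.
\end{proof}

\subsection{The difference of the two dimensions}

A single Kronecker block need not have the form $M_J$, so we first extend the
two equations to all pencils.

\begin{definition}
For a pencil $M=(A,B)$ and $\eps=\pm1$, put
\[
S_\eps(M):=\{X: AX=\eps(BX)^*\}.
\]
In particular $S_-(M_J)=\sol(J)$ and $S_+(M_J)=\cosol(J)$.
\end{definition}

Multiplying the equation by $P$ on the left and $P^*$ on the right shows that
\begin{equation}\label{eq:equiv}
S_\eps(PAQ,PBQ)=Q^{-1}S_\eps(A,B)\,P^* .
\end{equation}
For a direct sum of pencils $K_i=(A_i,B_i)$ and $X=[X_{ij}]$, the equation
becomes
\begin{equation}\label{eq:blocks}
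A_iX_{ij}=\eps(B_jX_{ji})^*\qquad\text{for all }i,j.
\end{equation}

\begin{lemma}\label{lem:diff}
Let $*=T$. For a pencil $M$, let $o_{1}$ and $o_{-1}$ be the numbers of Jordan
blocks of odd size with eigenvalue $1$ and $-1$ in its Kronecker form. Then
\[
\delta(M):=\dim S_+(M)-\dim S_-(M)=o_1-o_{-1}.
\]
\end{lemma}

\begin{proof}
\emph{Interactions cancel.} By \eqref{eq:equiv} we may assume that $M$ is a
direct sum of blocks $K_i$. The equations \eqref{eq:blocks} with $i=j$ define
the spaces $S_\eps(K_i)$. Those with $i\neq j$ involve only the off-diagonal
blocks of $X$. Negating every $X_{ij}$ with $i<j$ turns their solutions for
$\eps$ into their solutions for $-\eps$. Hence $\delta(M)=\sum_i\delta(K_i)$.

\emph{Most blocks contribute nothing.} By definition
$\delta(-A,B)=-\delta(A,B)$. Negating $A$ turns $L_s$, $L_s^T$ and $J_p^\alpha$
into pencils equivalent to $L_s$, $L_s^T$ and $J_p^{-\alpha}$, as one sees by
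changing the signs of alternate rows and columns. So $\delta$ vanishes on
$L_s$, $L_s^T$, $J_p^0$ and $J_p^\infty$, and $\delta(J_p^{-1})=-\delta(J_p^1)$.
Next let $J_p^\alpha=(C,I)$ with $\alpha^2\ne1$. The equation $CX=\eps X^T$
implies $CXC^T=X$. The only eigenvalue of $C\otimes C$ is $\alpha^2$, so $X=0$
and $\delta=0$.

\emph{The block $J_p^1$.} This block is equivalent to $(I+N,I-N)$, because
$(I-N)^{-1}(I+N)=I+2N+2N^2+\cdots$ has a single Jordan block. For this pencil
the equation is
\[
X-\eps X^T=-\big(NX+\eps(NX)^T\big).
\]
One side is symmetric and the other is skew-symmetric, so both vanish. That is,
\[
X^T=\eps X\qquad\text{and}\qquad NX+XN^T=0 .
\]
The second condition says $x_{u+1,v}=-x_{u,v+1}$ for $1\le u,v\le p$, where
entries outside the matrix are zero. Its solutions have the basis
$F_1,\dots,F_p$, where $F_k$ has the entries $1,-1,1,\dots$ along the
antidiagonal $u+v=k+1$ and zeros elsewhere. Since $F_k^T=(-1)^{k-1}F_k$, we get
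$\dim S_+=\lceil p/2\rceil$ and $\dim S_-=\lfloor p/2\rfloor$. Thus
$\delta(J_p^1)=[\,p\text{ is odd}\,]$.
\end{proof}

\subsection{Main result}\label{sec:main}

For $M=(A,B)$ let $M^\dagger:=(B^*,A^*)$. This operation respects equivalence
and direct sums. Up to equivalence it exchanges $L_s$ with $L_s^T$ and
$J_p^\alpha$ with $J_p^{1/\alpha^*}$. Here $\alpha^*$ is $\alpha$ if $*=T$ and
$\bar\alpha$ if $*=H$, and $0$ is exchanged with $\infty$. Since
$M_J^\dagger=M_J$, the uniqueness in Kronecker's theorem has two consequences.
The singular blocks of $M_J$ come in pairs $L_{s_j}\oplus L_{s_j}^T$,
$j=1,\dots,a$, and the eigenvalues $\alpha$ and $1/\alpha^*$ have Jordan blocks
of the same sizes.

\begin{definition}\label{def:numbers}
For $\alpha\in\C\cup\{\infty\}$, let $p_1,p_2,\dots$ be the sizes of the Jordan
blocks of $M_J$ with eigenvalue $\alpha$. Put
\begin{align*}
d_\alpha&:=\sum_{j,k}\min(p_j,p_k)=\sum_jp_j+\sum_{j<k}\min(2p_j,2p_k),\\
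D_L&:=\sum_{j}(s_j+1)+\sum_{j<k}\big(\max(2s_j+1,2s_k+1)+[s_j=s_k]\big),\\
D_I&:=a\Big(n-\sum_j(2s_j+1)\Big).
\end{align*}
\end{definition}

\begin{boxtheo}\label{thm:main}
Let $J\in\C^{n\times n}$, and let $\sigma:=2D_L+2D_I+\sum_\alpha d_\alpha$ and
$o_{\pm1}$ be computed from the Kronecker form of $J-\lambda J^*$.
\begin{enumerate}[label=(\alph*)]
\item If $*=T$, the complex dimensions are
\[
\dim\sol(J)=\frac{\sigma-o_1+o_{-1}}2,\qquad
\dim\cosol(J)=\frac{\sigma+o_1-o_{-1}}2 .
\]
\item If $*=H$, both $\sol(J)$ and $\cosol(J)$ have real dimension $\sigma$.
\item If $*=T$ and $J$ is real, the real matrices in $\sol(J)$ and in
$\cosol(J)$ form spaces whose real dimensions are the numbers in (a).
\end{enumerate}
\end{boxtheo}

\begin{proof}
We add up Lemma~\ref{lem:table} over all ordered pairs of blocks of $M_J$. The
pairs of singular blocks give the sum over all $j,k$ of
\[
(s_j-s_k+1)_++(s_k-s_j+1)_++s_j+s_k=\max(2s_j+1,2s_k+1)+[s_j=s_k],
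\]
which is $2D_L$. A Jordan block of size $p$ together with the singular blocks
gives $2ap$. The Jordan blocks have total size $n-\sum_j(2s_j+1)$, so these
terms add up to $2D_I$. The pairs of Jordan blocks give $\sum_\alpha d_\alpha$.
Therefore $h(M_J,M_J)=\sigma$.

(a) The two dimensions have sum $\sigma$ by Lemma~\ref{lem:sum} and difference
$o_1-o_{-1}$ by Lemma~\ref{lem:diff}.

(b) The two real dimensions have sum $2\sigma$ by Lemma~\ref{lem:sum}. They are
equal because $\cosol(J)=\I\sol(J)$.

(c) A linear system with real coefficients has the same nullity over $\R$ and
over $\C$.
\end{proof}

\section{Dimension count, complex $X^TJ+JX=0$}\label{sec:T}

Let $*=T$. By Section~\ref{sec:main}, the Kronecker form of $J-\lambda J^T$
consists of pairs $L_{s_j}\oplus L_{s_j}^T$, pairs
$J_{t_j}^0\oplus J_{t_j}^\infty$, blocks $J_{m_j}^1$ and $J_{n_j}^{-1}$, and
pairs $J_{p_j}^{\alpha_j}\oplus J_{p_j}^{1/\alpha_j}$ with
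$\alpha_j\ne0,\pm1,\infty$. Write $j\sim k$ when $j<k$ and
$\alpha_j\in\{\alpha_k,1/\alpha_k\}$. The following is
\cite[Theorem 3.3]{EJ}.

\begin{boxtheo}\label{thm:T}
For every $J\in\C^{n\times n}$, the complex dimension of $\{X:X^TJ+JX=0\}$ is
obtained by adding:
\begin{enumerate}[label=(\alph*)]
\item $D_L$, as in Definition~\ref{def:numbers};
\item $D_Z=\sum_jt_j+\sum_{j<k}\min(2t_j,2t_k)$;
\item $D_1=\sum_j\lfloor m_j/2\rfloor+\sum_{j<k}\min(m_j,m_k)$ and\\
$D_{-1}=\sum_j\lceil n_j/2\rceil+\sum_{j<k}\min(n_j,n_k)$;
\item $D_P=\sum_jp_j+\sum_{j\sim k}\min(2p_j,2p_k)$;
\item $D_I$, as in Definition~\ref{def:numbers}.
\end{enumerate}
\end{boxtheo}

\begin{proof}
In Theorem~\ref{thm:main}(a) we have $d_0+d_\infty=2D_Z$, $d_1-o_1=2D_1$ and
$d_{-1}+o_{-1}=2D_{-1}$. The remaining $d_\alpha$ add up to $2D_P$.
\end{proof}

Reversing the signs of $o_1$ and $o_{-1}$ gives the cosolution.

\begin{corollary}\label{cor:T}
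The complex dimension of $\{X:X^TJ-JX=0\}$ is the same sum with the floor and
the ceiling in (c) exchanged.
\end{corollary}

\section{Dimension count for complex $X^HJ+JX=0$}\label{sec:H}

Now the numbers of Definition~\ref{def:numbers} refer to $J-\lambda J^H$. We
recover \cite[Theorem 4.3]{EJ} and its corollary.

\begin{boxtheo}\label{thm:H}
For every $J\in\C^{n\times n}$ and either sign, the real dimension of
$\{X:X^HJ\pm JX=0\}$ is obtained by adding:
\begin{enumerate}[label=(\alph*)]
\item $2D_L$;
\item $2d_0$, for the eigenvalues $0$ and $\infty$;
\item $d_\alpha$ for each eigenvalue with $|\alpha|=1$;
\item $2d_\alpha$ for each pair $\{\alpha,1/\bar\alpha\}$ with $0<|\alpha|<1$;
\item $2D_I$.
\end{enumerate}
\end{boxtheo}

\begin{proof}
Use $d_\alpha=d_{1/\bar\alpha}$ in Theorem~\ref{thm:main}(b).
\end{proof}

\section{Dimension count for real $X^TJ+JX=0$}\label{sec:real}

For real $J$ the pencil $J-\lambda J^T$ equals its complex conjugate, so
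$d_{\bar\alpha}=d_\alpha=d_{1/\alpha}$.

\begin{boxtheo}\label{thm:real}
For every $J\in\R^{n\times n}$, the real dimension of
$\{X\in\R^{n\times n}:X^TJ+JX=0\}$ is obtained by adding:
\begin{enumerate}[label=(\alph*)]
\item $D_L$;
\item $D_Z$, as in Theorem~\ref{thm:T};
\item $D_1$ and $D_{-1}$, as in Theorem~\ref{thm:T};
\item $d_\alpha$ for each pair $\{\alpha,1/\alpha\}$ with $\alpha\ne0,\pm1$
real or of modulus one;
\item $2d_\alpha$ for each set $\{\alpha,\bar\alpha,1/\alpha,1/\bar\alpha\}$ of
four distinct eigenvalues;
\item $D_I$.
\end{enumerate}
\end{boxtheo}

\begin{proof}
By Theorem~\ref{thm:main}(c) the count of Theorem~\ref{thm:T} applies, and
terms (d) and (e) add up to $D_P$.
\end{proof}

\begin{remark}
This is \cite[Theorem 5.3]{EJ} with one misprint corrected. Term (f) is printed
there as $a(n-\sum_j s_j)$, which would give dimension $2$ for the $1\times1$
zero matrix.
\end{remark}

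\section{Computing the solutions}\label{sec:bases}

In this section $*$ is either $T$ or $H$, and $S_\eps$ stands for
$S_\eps(M_J)$. Spans and bases are taken over $\C$ if $*=T$ and over $\R$ if
$*=H$.

\subsection{Nonsingular $J$}

Let $C=J^{-*}J$. Choose invertible $W=[W_1,W_2,\dots]$ and $U=[U_1,U_2,\dots]$
whose blocks are Jordan chains of $C$ and of $C^{-1}$, respectively. Let $E_k$
be the matrix of the appropriate size with ones on the antidiagonal $u+v=k+1$
and zeros elsewhere. The next statement contains \cite[Theorems 2.8 and
2.9]{EJ}, and we derive it by the projection used there.

\begin{theorem}\label{thm:span}
For nonsingular $J$, the space $S_\eps$ is spanned by the matrices
\[
\gamma\,W_iE_kU_j^*J^*+\eps\gamma^*\,U_jE_k^TW_i^*J .
\]
Here $W_i$ and $U_j$ run over the chains with eigenvalues $\alpha$ and
$\alpha^*$, for all $\alpha$, and $k$ runs from $1$ to the length of the
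shorter chain. We take $\gamma=1$ if $*=T$, and $\gamma\in\{1,\I\}$ if $*=H$.
\end{theorem}

\begin{proof}
We have $JW=J^*W\Lambda$ and $U^*J=\Gamma^*U^*J^*$ with Jordan matrices
$\Lambda$ and $\Gamma$. Write $X=WEU^*J^*$. Then $(X,Z)\in\Hom(M_J,M_J)$ if and
only if $Z=J^*WEU^*$ and $\Lambda E=E\Gamma^*$. Block by block, and with the
columns reversed, the last equation is the case of two Jordan blocks in
Lemma~\ref{lem:table}. So the $(i,j)$ block of $E$ vanishes unless the two
eigenvalues are $\alpha$ and $\alpha^*$. In that case the $E_k$ are independent
solutions, as many as the dimension. By Lemma~\ref{lem:sum}, the matrices
$X+\eps Z^*=WEU^*J^*+\eps UE^*W^*J$ fill $S_\eps$.
\end{proof}

\subsection{Arbitrary $J$}

Choose invertible $P$ and $Q$ such that $(PJQ,PJ^*Q)$ is a direct sum of
Kronecker blocks $K_i$, except that each $J_p^\alpha$ with $\alpha\alpha^*=1$
is written in the equivalent form $(\alpha(I+N),I-N)$. The following
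description is in the spirit of \cite{DDGMR}, with all interactions given by
one formula.

\begin{theorem}\label{thm:basis}
For every $J\in\C^{n\times n}$, the space $S_\eps$ consists of the matrices
$Q\,[X_{ij}]\,P^{-*}$ whose blocks are chosen independently as follows.
\begin{enumerate}[label=(\alph*)]
\item For $i<j$, $(X_{ij},X_{ji})=(X,\eps Z^*)$ with
$(X,Z)\in\Hom(K_j^\dagger,K_i)$.
\item If $K_i=L_s$, then $X_{ii}=[c_{u-v}]_{0\le u\le s,\,1\le v\le s}$, where
$c_0,\dots,c_{s-1}$ are free and $c_{-1-k}=\eps c_k^*$.
\item If $K_i=(\alpha(I+N),I-N)$ with $\alpha\alpha^*=1$, then
$X_{ii}=\sum_{k=1}^p\gamma_kF_k$, where
$\alpha\gamma_k=\eps(-1)^{k-1}\gamma_k^*$.
\item For all other blocks, $X_{ii}=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:equiv} we have to solve \eqref{eq:blocks}. With $X=X_{ij}$ and
$Z=\eps X_{ji}^*$, the equations for $(i,j)$ and $(j,i)$ are $A_iX=ZB_j^*$ and
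$B_iX=ZA_j^*$. This proves (a). For $j=i$ it shows that $X_{ii}=0$ whenever
$h(K_i^\dagger,K_i)=0$, so (d) follows from Lemma~\ref{lem:table}.

In (b) the equation is $x_{uv}=\eps x_{v-1,u}^*$ for $1\le u,v\le s$. Applying
it twice gives $x_{uv}=x_{u-1,v-1}$ for $v\ge2$. So $x_{uv}=c_{u-v}$, and the
equation reduces to $c_{-1-k}=\eps c_k^*$.

In (c) let $\theta(Y)=\eps\alpha^{-1}Y^*$, which is an involution. The equation
is $X-\theta(X)=-(NX+\theta(NX))$. Since $\theta$ negates the left side and
fixes the right side, both vanish. Thus $\theta(X)=X$ and $NX+XN^T=0$, and we
conclude as in Lemma~\ref{lem:diff}.
\end{proof}

Each $K_j^\dagger$ is equivalent to a Kronecker block, so the proof of
Lemma~\ref{lem:table} parametrizes the spaces in (a). Letting one parameter at
a time be nonzero gives a basis of $S_\eps$, with nothing to discard. For $*=H$
a free complex parameter takes the two values $1$ and $\I$, while each
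$\gamma_k$ in (c) lies on a real line.

\subsection{Real $J$}

Let $J$ be real and $*=T$. The real and imaginary parts of a complex solution
are again solutions. Hence the real and imaginary parts of the spanning
matrices found above span the real solution space.

\begin{remark}
In general both parts must be kept. The set in \cite[Theorem 2.12]{EJ} keeps
one real matrix for each pair of chains and each $k$, and it can fail to span.
For $J=\begin{bsmallmatrix}1&1\\-1&1\end{bsmallmatrix}$ the matrix $C$ has
eigenvalues $\pm\I$. In the notation of that theorem, the real chains
$(W,U)=(J,E_2)$ for $\I$ and $(W,U)=(E_2,J^T)$ for $-\I$ both produce
$JJ^T-J^TJ=0$, although $\dim\sol(J)=1$.
\end{remark}

\end{document}
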